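# Sharp Degree Bounds for Polynomial Barrier Certificates of Stochastic Hybrid Systems with Linear Flows and Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast polynomial barrier certificates lose their conservatism as their degree grows. We consider sampled-data stochastic hybrid systems with linear flows, driven by additive Brownian and Poisson noise, and with smooth jump maps subject to additive Gaussian noise. The Gaussian part of each transition is nondegenerate, the safe set is compact and semialgebraic, and safety is checked after each of finitely many transitions. Let $\delta^*$ be the true minimax risk and $\delta_d$ the best bound certified by time-varying, globally nonnegative polynomials of degree $d$. The gap is governed by the convex hull $K$ of the Poisson reset vectors, transported by the flow over one sampling period. It has exact order $(d\log d)^{-1/3}$ if $0\notin K$, and $(\log d)^{-2}$ if $0\in K$. A longer sampling period can therefore change the degree needed for accuracy $\epsilon$ from polynomial in $1/\epsilon$ to $\exp(\Theta(\epsilon^{-1/2}))$. If $0$ is interior to $K$ and the safe set is smooth, we also find the leading term. Up to $o((\log d)^{-2})$, the bound $\delta_d$ is the true risk when the safe set is eroded, after each flow step, by an explicit convex body scaled by $2\pi^2/(\log d)^2$.

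## 1. Introduction

Barrier certificates bound the probability that a stochastic system becomes unsafe, without discretizing its state space [2, 3]. Lavaei, Soudjani and Frazzoli [1] developed them for stochastic hybrid systems (SHSs) that combine Brownian motions, Poisson processes and instantaneous jumps. They sample the flow, attach a counter to the state, and construct polynomial certificates for the resulting augmented system. Their case study ends by suggesting higher degrees as a remedy for conservatism. We ask how effective this remedy is when the flow contains a Poisson term.

Converse theorems show, in several settings, that a sufficiently high degree suffices [4, 5]. Convergence rates of the relaxations that check positivity of a polynomial are compared in [6]. Time-varying polynomial certificates are introduced in [7], and we adopt them because they leave the degree as the only source of conservatism. To the best of our knowledge, no rate in the degree is available for sampled systems with Poisson noise.

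Our main contribution is to find this rate, with matching upper and lower bounds, in every dimension. We do so for linear flows with additive noise and compact semialgebraic safe sets (Assumption 1). There are exactly two rates, and the slower one occurs precisely when the Poisson resets within one sampling period can cancel one another (Theorem 3.3). If the transported resets positively span the state space and the safe set is smooth, we also obtain the exact leading term (Theorem 3.4). The lower bounds apply to the polynomial augmented certificates of [1] when the unsafe set is the complement of the safe set.

The closest mathematical work concerns weighted polynomial approximation. Multivariate one-sided approximations are constructed in [8] for tails $\exp(-|y|^{1+\gamma})$, a class that excludes Poisson noise. Complex-analytic methods give $L^2$ approximations for heavier tails [9, 10], and our use of a conformal map is in their spirit. Levin and Lubinsky [11] estimate Christoffel functions of even scalar weights such as $\exp(-|y|\log|y|)$, and the order $(\log d)^{-2}$ for such a weight should be credited to them. Our results go further in two respects. First, they treat multivariate laws with no symmetry, which is where the geometric criterion and the exponent $1/3$ appear. Second, they give the exact constant of one-sided approximation for smooth sets and carry it through the control problem.

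The proofs also use Beurling's extremal function [12], band-limited minorants of sets in the manner of [13], and superpositions of equilibrium measures of nested intervals as in [14].

## 2. Stochastic Hybrid Systems

### 2.1. Notation and Preliminaries

The letters $c,C$ denote positive constants that do not depend on the degree $d$. We write $a_d\asymp b_d$ if $cb_d\le a_d\le Cb_d$ for large $d$. For a convex body $K$ with $0\in\operatorname{int}K$, we denote its polar by $K^\circ$, its support function by $h_K$, and its gauge by $|y|_K=h_{K^\circ}(y)$. The *spectrum* of a function is the support of its Fourier transform. We put $H=\mathbf 1_{[0,\infty)}$ and $\varphi_\omega(y)=\omega^n\varphi(\omega y)$.

A compact set $X$ is *smooth* if it is the closure of an open set with $C^\infty$ boundary. Its outer unit normal is then $\mathbf n$, and its surface measure is $dS$.

We use two published facts.

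**(F1)** (Beurling; see [12].) Every real entire function $E\ge H$ of exponential type at most $1$ satisfies $\int_{\mathbb R}(E-H)\ge\pi$. There is a real entire function $\beta$ of exponential type $1$ with $0\le H(u)-\beta(u)\le C/(1+u^2)$ and $\int_{\mathbb R}(H-\beta)=\pi$.

**(F2)** (Wongkew [15].) Within a fixed ball, the $t$-neighborhood of the zero set of a nonzero polynomial has volume $O(t)$. In particular, this holds for the boundary of a compact semialgebraic set.

### 2.2. Stochastic Hybrid Systems

We study the following subclass of the flows in [1], together with nonlinear jumps:

$$
\Sigma:\begin{cases}
dx(t)=(Ax(t)+B\nu(t))\,dt+\sigma\,d\mathbb W_t+\rho\,d\mathbb P_t,& t\notin\Lambda,\\
x(t)=f_2(x(t^-),\nu(t))+\varsigma(t),& t\in\Lambda.
\end{cases}
$$

Here $\mathbb W$ is a Brownian motion, $\mathbb P$ is a vector of $\mathsf r\ge1$ Poisson processes with positive rates $\lambda_j$, and $\varsigma$ is an i.i.d. sequence. All noises are independent. The input takes values in $U$ and is held for a sampling period $\tau>0$. The gaps between jump times in $\Lambda$ belong to $\{q_1\tau,\dots,q_2\tau\}$, where $1\le q_1\le q_2$.

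**Assumption 1.** The pair $(A,\sigma)$ is controllable, and the columns $\rho_j$ of $\rho$ are nonzero. The map $f_2$ is $C^2$, and $\varsigma$ is nondegenerate Gaussian. The safe set $X\subset\mathbb R^n$ is compact and semialgebraic. The input set $U$ and the initial set $X_0\subset\operatorname{int}X$ are nonempty and compact.

This assumption is in force throughout, and a horizon of $T\ge1$ transitions is fixed.

**Definition 2.1.** The *reset hull* of $\Sigma$ is

$$
K=\operatorname{conv}\Gamma,\qquad \Gamma=\{e^{As}\rho_j:\ 0\le s\le\tau,\ 1\le j\le\mathsf r\}.
$$

### 2.3. Augmented Stochastic Hybrid Systems

Following [1], we attach a counter $z\in\{0,\dots,q_2\}$ to the state. A flow step ($i=1$) is admissible if $z<q_2$ and leads to the counter $z^1=z+1$. A jump ($i=2$) is admissible if $z\ge q_1$ and leads to $z^2=0$. In scenario $i$, the next state is $F_i(x,\nu)+Z_i$, where $F_2=f_2$, $Z_2=\varsigma$, and

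$$
F_1(x,\nu)=e^{A\tau}x+\int_0^\tau e^{As}B\nu\,ds,\qquad Z_1=G+R_1+\dots+R_{\mathsf N}.
$$

Here $G$ is nondegenerate Gaussian and $\mathsf N$ is Poisson with mean $\tau\sum_j\lambda_j$. Each $R_l$ has the law of $e^{As}\rho_j$, with $s$ uniform on $[0,\tau]$ and $j$ drawn in proportion to $\lambda_j$. These variables are independent. We denote the density of $Z_1$ by $p$.

As in [1], flows and jumps may have different controllers. The one-step operator is therefore

$$
\mathcal DV(x,z)=\max_{i\text{ admissible}}\ \min_{\nu\in U}\ \mathbb E\,V(F_i(x,\nu)+Z_i,z^i).
$$

Define

$$
W_T=0,\qquad V_k=1-(1-W_k)\mathbf 1_X,\qquad W_{k-1}=\mathcal DV_k,\qquad \delta^*=\max_{x\in X_0}W_0(x,0).\tag{2.1}
$$

This is the dynamic program for the minimax probability of being outside $X$ after one of the first $T$ transitions, when jump times may depend on the past.

Fix a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $X$. Let $\mathcal G$ consist of all functions $\chi\cdot(1-\mathcal DV(\cdot,z))$, with $V$ measurable and $0\le V\le1$. The next two lemmas contain everything we need about the dynamics.

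**Lemma 2.2.** *The family $\mathcal G$ is uniformly Lipschitz and relatively compact in $W^{1,1}(\mathbb R^n)$.*

*Proof.* Because $Z_i$ has a nondegenerate Gaussian component, the first two derivatives of $m\mapsto\mathbb EV(m+Z_i,z)$ are bounded independently of $V$. The minima over $\nu$ are thus uniformly Lipschitz and uniformly semiconcave on a ball containing $\operatorname{supp}\chi$. Every sequence of such functions has a uniformly convergent subsequence whose gradients converge almost everywhere. Finally, taking the maximum of two functions is continuous on $W^{1,1}$. ∎

**Lemma 2.3.** *The densities of $Z_1$ and $Z_2$ are positive, Lipschitz and $O((1+|y|)^{-n})$. The following hold uniformly for $m$ and $y$ in bounded sets.*

*(i) If $K_1\supset K$ is a convex body with $0\in\operatorname{int}K_1$, then $\mathbb E\exp(s|m+Z_i|_{K_1})\le\exp(Ce^s)$ for all $s\ge0$.*

*(ii) For fixed $v$ and large $t$,*

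$$
-\log p(y+tv)\le\begin{cases}Ct^2,&v\in\mathbb R^n,\\ Ct\log t,&v\in K,\\ t\log t+Ct,&v\in\operatorname{int}K.\end{cases}
$$

*Proof.* Each density is a Gaussian density convolved with a law having all moments, which gives the first sentence. Part (i) follows from $|m+Z_1|_{K_1}\le|m+G|_{K_1}+\mathsf N$, and similarly for $Z_2$.

The first bound in (ii) comes from the event $\mathsf N=0$. For the others, put $N=\lceil t\rceil$, so that $\Pr(\mathsf N=N)\ge e^{-t\log t-Ct}$.

If $v\in K$, write $v$ as a convex combination of points of $\Gamma$. Rounding the weights gives $N$ points of $\Gamma$ whose sum is $tv+O(1)$. Each $R_l$ lies within $1/N$ of its assigned point with probability at least $c/N$. This gives the second bound.

If $v\in\operatorname{int}K$, the function $\xi\mapsto\mathbb Ee^{\xi\cdot(R_1-v)}$ is coercive. Its minimizer defines an exponential tilt of $R_1$ with mean $v$. Under the tilt, Chebyshev's inequality gives $|R_1+\dots+R_N-tv|\le C\sqrt N$ with probability at least $1/2$. Since $\Gamma$ is bounded, this event has probability at least $e^{-CN}$ under the original law. The Gaussian density at distance $C\sqrt N$ is also at least $e^{-CN}$, and the third bound follows. ∎

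## 3. Polynomial Augmented Control Barrier Certificates

We use the following augmented version of the time-varying certificates of [7].

**Definition 3.1.** A *certificate of degree $d$ and level $\alpha$* is a family of polynomials $\mathcal B_k(\cdot,z)$ of degree at most $d$, for $1\le k\le T$ and $0\le z\le q_2$, such that

$$
\begin{aligned}
&\mathcal B_k(x,z)\ge\mathbf 1_{\mathbb R^n\setminus X}(x),&&x\in\mathbb R^n,\\
&\mathcal D\mathcal B_{k+1}(x,z)\le\mathcal B_k(x,z),&&x\in X,\ k<T,\\
&\mathcal D\mathcal B_1(x,0)\le\alpha,&&x\in X_0.
\end{aligned}
$$

The infimum of the levels of such certificates is denoted by $\delta_d$.

Backward induction gives $\mathcal B_k\ge V_k$, and hence $\delta_d\ge\delta^*$.

**Remark 3.2.** Consider an augmented certificate $\mathcal B$ in the sense of [1, Definition 3.1] that is polynomial in $x$ and has unsafe set $\mathbb R^n\setminus X$. Scale its unsafe level to $1$. It satisfies $\mathcal D\mathcal B\le\kappa\mathcal B+\gamma$. Put

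$$
\mathcal B_k=\begin{cases}1-(1-\gamma)^{T-k}(1-\mathcal B),&\gamma\le1-\kappa,\\ \kappa^{T-k}\mathcal B+\gamma\,\dfrac{1-\kappa^{T-k}}{1-\kappa},&\gamma>1-\kappa.\end{cases}
$$

Substitution shows that this is a certificate of the same degree, whose level is the bound of [1, Theorem 3.3]. Every lower bound on $\delta_d$ therefore applies to that bound.

We can now state the main results.

**Theorem 3.3.** *Under Assumption 1, for fixed $T$ and as $d\to\infty$,*

$$
\delta_d-\delta^*\asymp\begin{cases}(d\log d)^{-1/3},&\text{if }0\notin K,\\ (\log d)^{-2},&\text{if }0\in K.\end{cases}
$$

*Accordingly, the least degree with $\delta_d\le\delta^*+\epsilon$ is $\Theta(\epsilon^{-3}/\log(1/\epsilon))$ in the first case and $\exp(\Theta(\epsilon^{-1/2}))$ in the second.*

If $0\in\operatorname{int}K$, define

$$
M=\{v:\ |v|_K+|-v|_K\le1\},\qquad X^\varepsilon=\{y:\ y+\varepsilon M\subset X\},\qquad \varepsilon_d=\frac{2\pi^2}{(\log d)^2}.
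$$

Let $V^\varepsilon_k$, $W^\varepsilon_k$ and $\delta^*(\varepsilon)$ be given by (2.1), with $\mathbf 1_X$ replaced by $\mathbf 1_{X^\varepsilon}$ whenever $z\ge1$. Thus $\delta^*(\varepsilon)$ is the true risk when the state must lie in $X^\varepsilon$ after each flow step and in $X$ after each jump.

**Theorem 3.4.** *Let Assumption 1 hold, let $X$ be smooth, and let $0\in\operatorname{int}K$. Then, for fixed $T$,*

$$
\delta_d=\delta^*(\varepsilon_d)+o(\varepsilon_d).
$$

The erosion $\varepsilon_dM$ does not depend on the Poisson rates, the diffusion term or the jump map. The next two sections establish upper and lower bounds for a single transition, and Section 6 combines them.

## 4. Construction of Certificates

We seek polynomial minorants of $g\mathbf 1_X$ for $g\in\mathcal G$. We first construct band-limited minorants and then replace exponentials by polynomials. All estimates are uniform in $g\in\mathcal G$ and in the shift $m$, which ranges over a fixed bounded set. The minorants do not depend on $m$.

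**Lemma 4.1.** *Let $S$ be an origin-symmetric convex body and let $0<\theta<1$. For $\omega\ge1$ there is a real function $F\le g\mathbf 1_X$ with spectrum in $(1+\theta)\omega S$ and $\|g\mathbf 1_X-F\|_1\le C/\omega$. If $X$ is smooth, $F$ can be chosen so that, in addition, as $\omega\to\infty$,*

$$
\omega\int(g\mathbf 1_X-F)\,p(\cdot-m)\le\frac{\pi}{1-\theta}\int_{\partial X}g\,p(\cdot-m)\,|\mathbf n|_S\,dS+o(1).\tag{4.1}
$$

*Proof.* Choose real, even Schwartz functions $\varphi$ and $\phi$ with spectra in $(1+\theta)S$. Require that $\hat\varphi=1$ near $S$, that $\phi\ge0$, and that $\int_{|u|<1}\phi=1$. For bounded, compactly supported $f$, put

$$
h=f-\varphi_\omega*f,\qquad h^\sharp(y)=\sup_{|u|<1/\omega}|h(y+u)|,\qquad \mathcal Mf=\varphi_\omega*f-\phi_\omega*h^\sharp .
$$

Since $\phi_\omega*h^\sharp\ge|h|$, we have $\mathcal Mf\le f$. Moreover, $\mathcal Mf$ has the required spectrum, and $\|f-\mathcal Mf\|_1\le C\|h^\sharp\|_1$.

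Take $f=g\mathbf 1_X$ and write $r(y)=\operatorname{dist}(y,\partial X)$. For fixed $y$, the function $f-\mathbf 1_X(y)g$ vanishes on the open ball of radius $r(y)$ about $y$. Hence

$$
|h(y)|\le|g-\varphi_\omega*g|(y)+C(1+\omega r(y))^{-2}.\tag{4.2}
$$

The first term is $O(1/\omega)$. Outside a fixed large ball, $h^\sharp$ has integral $O(\omega^{-2})$ because $\varphi$ is a Schwartz function. By (F2), $\|h^\sharp\|_1\le C/\omega$, and $F=\mathcal Mf$ proves the first claim.

Now let $X$ be smooth. Choose a smooth defining function $\psi$, positive in $\operatorname{int}X$ and negative outside $X$, with $1-\theta\le|\nabla\psi|_S\le1$ on $\partial X$. Take $f=g\,\beta(\omega\psi)\le g\mathbf 1_X$. By (F1) and the coarea formula, $\|g\mathbf 1_X-f\|_1\le C/\omega$ and

$$
\omega\int(g\mathbf 1_X-f)\,p(\cdot-m)=\pi\int_{\partial X}\frac{g\,p(\cdot-m)}{|\nabla\psi|}\,dS+o(1).
$$

On $\partial X$ we have $1/|\nabla\psi|\le|\mathbf n|_S/(1-\theta)$. So $F=\mathcal Mf$ satisfies (4.1) once we show that $\|h^\sharp\|_1=o(1/\omega)$.

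Estimate (4.2) remains valid. Indeed, $|\psi|\ge cr$ on $\operatorname{supp}\chi$, so $|f-\mathbf 1_X(y)g|\le C(1+\omega r(y))^{-2}$ within distance $r(y)/2$ of $y$. Fix $L>2$. Inside the large ball there are three contributions.

*The layer $r\le L/\omega$.* Let $y_0\in\partial X$ be nearest to a point $y$ of the layer. Locally uniformly in $u$,

$$
f(y+u/\omega)=g(y)\,\beta\big(\omega\psi(y)+\nabla\psi(y_0)\cdot u\big)+o(1).
$$

The main term is bounded and has spectrum in $S$, so convolution with $\varphi$ reproduces it. Thus $h\to0$ uniformly in every such layer, and the layer contributes $o(1/\omega)$.

*The second term of (4.2), outside the layer.* By (F2), it contributes at most $C/(L\omega)$.

*The first term of (4.2).* Put $e=\omega(g-\varphi_\omega*g)$. We have $\|e\|_1\le C\|\nabla g\|_1$, and $\|e\|_1\to0$ if $g\in C_c^\infty$. By Lemma 2.2, $\|e\|_1\to0$ uniformly on $\mathcal G$. Since $e$ is $C\omega$-Lipschitz, for $0<\eta<1$ we have

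$$
e^\sharp(y)\le C\eta+C\eta^{-n}\omega^n\int_{|u|<2/\omega}|e(y+u)|\,du .
$$

The integral of $e^\sharp$ over the ball therefore tends to $0$.

Letting $L\to\infty$ completes the proof. ∎

The next lemma shows which frequencies polynomials can reproduce under Poisson tails.

**Lemma 4.2.** *Let $K_1$ be as in Lemma 2.3, let $Y=m+Z_1$, and let $0<\theta<1$. For large $d$ and every*

$$
\xi\in(1-\theta)\frac{(\log d)^2}{2\pi}\,(K_1^\circ-K_1^\circ)
$$

*there is a complex polynomial $P_\xi$ of degree at most $d/2-1$, Borel in $\xi$, such that $\mathbb E[(1+|Y|^2)|P_\xi(Y)|^2]\le C$ and*

$$
|P_\xi(y)^2-e^{i\xi\cdot y}|\le d^{-c}(1+|y|^2)(1+|P_\xi(y)|^2),\qquad y\in\mathbb R^n.\tag{4.3}
$$

*Proof.* Fix an integer $\ell\ge3$ with $(\ell-1)(\ell-2)/\ell^2>1-\theta$. Put

$$
s=\frac{\log d}{2\ell},\qquad N=\Big\lfloor\frac d{2\ell}\Big\rfloor,\qquad L_0=\log d,
$$

and let $a,b\in K_1^\circ$.

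*Step 1: one factor.* For $L>L_0$, define on the upper half-plane

$$
u_+(w)=\frac1{\pi i}\log\frac{w-L}{w-L_0},\qquad u_-(w)=\frac1{\pi i}\log\frac{w+L_0}{w+L},
$$

$$
\zeta(w)=s\big[(u_+(w)-u_+(i))\,a+(u_-(w)-u_-(i))\,b\big].
$$

The real parts of $u_\pm$ are the harmonic measures of the intervals $\pm[L_0,L]$. They are nonnegative and have sum at most $1$. At both $w=i$ and $w=iL_0L$, each equals

$$
\frac{\arctan(1/L_0)-\arctan(1/L)}\pi\le\frac1{L_0}.
$$

Since $s\le L_0$, it follows that $\operatorname{Re}\zeta(w)\cdot y\le(s+C)|y|_{K_1}$ for all $w$ and $y$. Evaluating the imaginary parts gives

$$
\zeta(iL_0L)=i\,t(L)(a-b),\qquad t(L)=\frac s\pi\log\frac{L+1/L}{L_0+1/L_0}.
$$

Substitute $w=i(1+\omega')/(1-\omega')$, with $|\omega'|<1$, and expand $e^{\zeta\cdot y}$ in powers of $\omega'$. Since $\zeta(i)=0$, the $k$-th coefficient is a polynomial in $y$ of degree at most $k$. By Cauchy's estimate, its modulus is at most $e^{(s+C)|y|_{K_1}}$. Truncate at order $N$ and evaluate at $\omega'=(L_0L-1)/(L_0L+1)$. The result is a polynomial of degree at most $N$ that approximates $e^{it(L)(a-b)\cdot y}$ with error at most

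$$
L_0L\,\exp\Big(-\frac N{L_0L}+(s+C)|y|_{K_1}\Big).\tag{4.4}
$$

*Step 2: a product over scales.* Apply Step 1 with $L_j=d^{1-(j+1)/\ell}$ for $j=1,\dots,\ell-2$. Then

$$
2\sum_jt(L_j)\sim\frac{(\ell-1)(\ell-2)}{\ell^2}\cdot\frac{(\log d)^2}{2\pi}.
$$

For large $d$ we can therefore write $\xi=2\sum_jt(L_j)(a-b)$ with $a,b\in K_1^\circ$. We take the pair of least norm, which is Borel in $\xi$. Let $P_\xi$ be the product of the $\ell-2$ polynomials. Its degree is at most $d/2-1$.

By (4.4), the $j$-th factor has error at most $\exp(-d^{(j+1/2)/\ell}+(s+C)|y|_{K_1})$. In particular, its modulus is at most $2e^{(s+C)|y|_{K_1}}$. Telescope the product so that the $j$-th error is multiplied only by polynomials of lower index and by exponentials of modulus one. This yields

$$
|P_\xi(y)-e^{i\xi\cdot y/2}|\le\sum_j2^j\exp\big(-d^{(j+1/2)/\ell}+j(s+C)|y|_{K_1}\big).\tag{4.5}
$$

Lemma 2.3(i) gives

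$$
\mathbb E\big[(1+|Y|^2)e^{2j(s+C)|Y|_{K_1}}\big]\le\exp(Cd^{j/\ell}),
$$

and the moment bound follows from (4.5).

If $|y|\le d^{1/\ell}$, the right side of (4.5) is at most $\exp(-d^{1/\ell})$ for large $d$. This gives (4.3) with $c=2/\ell$. If $|y|>d^{1/\ell}$, then $d^{-c}(1+|y|^2)\ge1$, and (4.3) follows from the triangle inequality. ∎

We are now ready to construct the polynomial minorants.

**Lemma 4.3.** *For large $d$ there is a polynomial $P\le g\mathbf 1_X$ of degree at most $d$ for which $\mathbb E(g\mathbf 1_X-P)(m+Z_i)$ is at most*

*(a) $C(\log d)^{-2}$, if $i=1$;*

*(b) $\varepsilon_d\int_{\partial X}g\,p(\cdot-m)\,h_M(\mathbf n)\,dS+o(\varepsilon_d)$, if $i=1$, $X$ is smooth and $0\in\operatorname{int}K$;*

*(c) $C(d\log d)^{-1/3}$, if $i=1$ and $0\notin K$, or if $i=2$.*

*Proof.* Write $Y=m+Z_i$.

*Parts (a) and (b).* Let $K_1$ be a centered ball containing $K$ in (a), and let $K_1=K$ in (b). Apply Lemma 4.1 with

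$$
S=K_1^\circ-K_1^\circ,\qquad \omega=\frac{1-\theta}{1+\theta}\cdot\frac{(\log d)^2}{2\pi}.
$$

Since $\|F\|_1\le C$, we have $F(y)=\int e^{i\xi\cdot y}d\mu(\xi)$ for a measure $\mu$ on $(1+\theta)\omega S$ of total variation at most $C\omega^n$. Define

$$
P=\operatorname{Re}\int P_\xi^2\,d\mu-d^{-c}(1+|y|^2)\int(1+|P_\xi|^2)\,d|\mu| .
$$

This is a real polynomial of degree at most $d$. Lemma 4.2 gives $P\le F$ and $\mathbb E(F-P)(Y)\le C\omega^nd^{-c}=o(\varepsilon_d)$. This proves (a). In (b) we have $S^\circ=M$, so $|\mathbf n|_S=h_M(\mathbf n)$. The claim follows from (4.1) by letting $\theta\to0$ sufficiently slowly.

*Part (c).* If $0\notin K$, the linear forms that are positive on $K$ form a nonempty open set, which contains a basis. After a linear change of coordinates, $K$ therefore lies in the positive orthant. For either value of $i$, each coordinate $Y_j$ is then bounded below by a Gaussian variable of bounded mean and variance.

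Put $L=(d\log d)^{1/3}$ and $\omega=\eta L$, where $\eta>0$ is a small constant to be chosen. Consider the substitution

$$
y_j=\frac{v_j^2}{4L}-L,\qquad \tilde f(v)=(g\mathbf 1_X)(y(v)).
$$

The function $\tilde f$ is even in each variable. It is a sum of $2^n$ pieces, located within a bounded distance of the points $(\pm2L,\dots,\pm2L)$. Near these points the substitution is bi-Lipschitz, uniformly in $d$. The estimate $\|h^\sharp\|_1\le C/\omega$ from Lemma 4.1 thus applies to each piece.

Take $S$ to be a small cube, and take the kernels to be even in each variable. Then $\tilde F=\mathcal M\tilde f\le\tilde f$ satisfies $\|\tilde f-\tilde F\|_1\le C/\omega$ and

$$
\tilde F(v)=\int\prod_j\cos(\xi_jv_j)\,d\mu(\xi),
$$

where $\mu$ is a real measure on $[-\omega,\omega]^n$ of total variation at most $C\omega^n$. Each cosine is an entire function of $y_j$:

$$
\cos(\xi_jv_j)=\sum_{k\ge0}\frac{\big(-4L\xi_j^2(y_j+L)\big)^k}{(2k)!}.\tag{4.6}
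$$

Hence $\tilde F$ defines an entire function $F(y)$, with $F\le g\mathbf 1_X$ on $O=[-L,\infty)^n$. The Jacobian of the substitution is $\prod_j\sqrt{1+y_j/L}$, and its product with the density of $Y$ is bounded by Lemma 2.3. Therefore

$$
\mathbb E\big[(g\mathbf 1_X-F)(Y)\,\mathbf 1_O(Y)\big]\le C/\omega.\tag{4.7}
$$

The function (4.6) has modulus at most $1$ for $y_j\ge-L$, and at most $e^{2\eta y_j^2}$ for $y_j<-L$. For small $\eta$, its value at $Y_j$ is thus bounded in $L^{4n}$.

Lemma 2.3(i), with $s=\log k$, gives $\|Y\|_{L^k}\le Ck/\log k$ for $k\ge2$. Let $N=\lfloor d/(4n)\rfloor$. For large $d$ and $k>N$, we have $L\le k/\log k$ and $d\log d\le Ck\log k$. The $k$-th term of (4.6) then has $L^{4n}$ norm at most

$$
\frac{(4\eta^2d\log d)^k\,(Ck/\log k)^k}{(2k)!}\le(C\eta^2)^k\le2^{-k},
$$

once $\eta$ is small. The same bound holds pointwise for $|y|\le L$.

Truncate each series at order $N$, multiply, and integrate against $\mu$. This gives a real polynomial $P_0$ of degree at most $d/4$. By Hölder's inequality,

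$$
\|P_0(Y)\|_{L^4}+\|F(Y)\|_{L^4}\le CL^n,\qquad \|(P_0-F)(Y)\|_{L^4}+\sup_{|y|\le L}|P_0-F|\le CL^n2^{-N}.
$$

We make the approximation one-sided by the usual device of a high even power (compare [8]):

$$
P=P_0-L^{-1}-(|y|/L)^{2n+2}(1+P_0^2).
$$

For large $d$, its degree is at most $d$. If $|y|\le L$, then $P\le F\le g\mathbf 1_X$. If $|y|>L$, then $P\le P_0-1-P_0^2\le0$.

The subtracted terms have expectation $O(1/L)$. Also, $\mathbb E[|F(Y)|\mathbf 1_{Y\notin O}]\le CL^ne^{-cL^2}$, and $g\mathbf 1_X$ vanishes outside $O$. Together with (4.7), these estimates prove (c). ∎

## 5. Lower Bounds on the Degree

We restrict polynomials to lines and show that, near a boundary point, they behave like entire functions of controlled exponential type.

Let $I_k=[-b_k,a_k]$, $k\ge1$, where $a_k$ and $b_k$ are positive and increase to infinity. Define

$$
\gamma_k(t)=\operatorname{arcosh}\Big(1+\frac{2\operatorname{dist}(t,I_k)}{a_k+b_k}\Big),\qquad Q=\sum_{k\ge1}\gamma_k,\qquad \omega_d=\sum_{k=1}^{d+2}\frac1{\sqrt{a_kb_k}} .
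$$

The function $\gamma_k$ is the Green function of the complement of $I_k$ with pole at infinity.

**Lemma 5.1.** *Suppose that $\omega_d\to\infty$. Along a sequence of degrees, let $f_d:\mathbb R\to[0,1]$ be measurable, with $f_d(t)\to f_\pm$ as $(d,t)\to(\infty,0^\pm)$. Let $P_d\ge f_d$ be polynomials of degree at most $d$ such that $\omega_d\int(P_d-f_d)e^{-Q}$ is bounded. Then, for every $r>0$,*

$$
\liminf\ \omega_d\int_{-r}^r(P_d-f_d)\,dt\ge\pi|f_+-f_-|.
$$

*Proof.* Write $\omega=\omega_d$ and $\Delta=f_+-f_-$. Pass to a subsequence realizing the lower limit, which we may assume is finite. Along a further subsequence, the measures $(P_d-f_d)(u/\omega)\,du$ converge vaguely to a positive measure $\mu$. Its total mass is at most the lower limit, so it suffices to prove $\mu(\mathbb R)\ge\pi|\Delta|$.

*Step 1: a function that annihilates polynomials.* Let $a_0=\min(a_1,b_1)$ and $I_0=[-a_0,a_0]$. For $k\ge0$, let $w_k$ map the complement of $I_k$ in the Riemann sphere conformally onto the unit disc, with $w_k(\infty)=0$ and $w_k>0$ on $(a_k,\infty)$. On the real line we use boundary values from above.

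For $k\ge1$ we have $|w_k|=e^{-\gamma_k}$. Inside $I_k$, the argument of $w_k$ has derivative $((a_k-t)(b_k+t))^{-1/2}$. Also, $w_0(t)=-i\,e^{i\arcsin(t/a_0)}$ on $I_0$.

Fix $\xi\ge1$ and $\eta>0$. Choose integers $j\ge0$ and $N\ge1$ with $j/(a_0\omega)\to\xi-1$ and $2N/(a_0\omega)\to\eta$. Put

$$
\Theta=w_0^{\,j}\,\Big(\frac1N\sum_{l=0}^{N-1}(-w_0^2)^l\Big)^2\ \prod_{k=1}^{d+2}w_k .
$$

This function is bounded and analytic off $I_{d+2}$, commutes with conjugation, and vanishes to order at least $d+2$ at infinity. The integral of $P_d\Theta$ over a large circle is therefore zero. Shrinking the contour gives

$$
\int_{I_{d+2}}P_d\operatorname{Im}\Theta\,dt=0.\tag{5.1}
$$

*Step 2: rescaling.* We have $|1+w_0^2|=2|t|/a_0$ on $I_0$, and $|1+w_0^2|\ge1$ on the rest of the real line. Summing the geometric series gives

$$
|\Theta(t)|\le e^{-Q(t)}\min\Big(1,\frac{C}{\omega^2\min(t^2,1)}\Big),\qquad t\in I_{d+2}.\tag{5.2}
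$$

Moreover, $|\Theta(0)|=1$. The formulas for the arguments show that, locally uniformly in $u$,

$$
\frac{\Theta(u/\omega)}{\Theta(0)}\to\Psi(u):=e^{i\xi u}\Big(\int_0^1e^{i\eta us}ds\Big)^2 .
$$

Multiply (5.1) by $\omega$ and split $P_d=(P_d-f_d)+f_d$. By (5.2), the boundedness hypothesis and the integrability of $e^{-Q}$, the region $|t|>L/\omega$ contributes $O(1/L+1/\omega)$. We may thus pass to the limit along a subsequence on which $\Theta(0)$ converges to some $\Theta_0$. This gives $\operatorname{Im}(\Theta_0J)=0$, where

$$
J=\int\Psi\,d\mu+\int(f_-+\Delta H)\Psi\,du .
$$

Replacing $j$ by $j+1$ multiplies $\Theta_0$ by $-i$ and leaves $\Psi$ unchanged. Hence $J=0$.

*Step 3: Beurling's bound.* Direct computation gives

$$
\int\Psi\,du=0,\qquad \int_0^\infty\Psi\,du=i\int_0^1\!\!\int_0^1\frac{ds\,ds'}{\xi+\eta(s+s')} .
$$

Letting $\eta\to0$ in $J=0$ yields $\int e^{i\xi u}d\mu=-i\Delta/\xi$ for $\xi\ge1$. By conjugation, the same holds for $\xi\le-1$. The tempered distribution $\mu+\Delta H$ therefore has spectrum in $[-1,1]$.

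By the Paley–Wiener–Schwartz theorem, this distribution is a real entire function of exponential type at most $1$. It majorizes $\Delta H$ because $\mu\ge0$. Now (F1), after a reflection if $\Delta<0$, gives $\mu(\mathbb R)\ge\pi|\Delta|$. ∎

We next fit the intervals to the tails in Lemma 2.3(ii).

**Lemma 5.2.** *(i) Given $c_+,c_->0$, the intervals can be chosen so that*

$$
\liminf_{t\to\infty}\frac{Q(\pm t)}{t\log t}\ge c_\pm,\qquad \omega_d\sim\frac{c_++c_-}{2\pi}(\log d)^2 .
$$

*(ii) Given $C_0$, they can be chosen so that $Q(t)\ge C_0t\log t$ and $Q(-t)\ge C_0t^2$ for large $t$, while $\omega_d\asymp(d\log d)^{1/3}$.*

*Proof.* (i) Put

$$
\vartheta=\frac{\pi c_+}{2(c_++c_-)},\qquad r_k=\frac{\pi k}{(c_++c_-)\log(k+2)},\qquad I_k=r_k[-\tan\vartheta,\cot\vartheta].
$$

Then $\omega_d=\sum_{k\le d+2}1/r_k$ has the stated asymptotics. For $t>0$,

$$
Q(t)=\int_{\cot\vartheta}^\infty\frac{\#\{k:r_k<t/u\}}{\sqrt{(u-\cot\vartheta)(u+\tan\vartheta)}}\,du .
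$$

Since $\#\{k:r_k<r\}\sim\pi^{-1}(c_++c_-)\,r\log r$, Fatou's lemma gives

$$
\liminf_{t\to\infty}\frac{Q(t)}{t\log t}\ge\frac{c_++c_-}\pi\int_{\cot\vartheta}^\infty\frac{du}{u\sqrt{(u-\cot\vartheta)(u+\tan\vartheta)}}=\frac{c_++c_-}\pi\,2\vartheta=c_+ .
$$

Reflection replaces $\vartheta$ by $\pi/2-\vartheta$ and gives the bound $c_-$.

(ii) For small $\theta>0$, put

$$
a_k=\frac{\theta k}{\log(k+2)},\qquad b_k=\theta\,(k\log(k+2))^{1/3}.
$$

Then $\omega_d\sim3\theta^{-1}(d\log d)^{1/3}$. Let $t\to\infty$.

There are $(1+o(1))\,t\log t/(2\theta)$ indices with $a_k\le t/2$. Each also has $b_k\le t/2$, so $\gamma_k(t)\ge1$.

There are $(1+o(1))\,t^3/(24\theta^3\log t)$ indices with $b_k\le t/2$. Each has $a_k+b_k\le t^3/(\theta\log t)^2$, so $\gamma_k(-t)\ge\theta(\log t)/t$. Hence $Q(-t)\ge(1+o(1))\,t^2/(24\theta^2)$.

It remains to take $\theta$ small. ∎

Integrating over parallel lines now gives the converse of Lemma 4.3.

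**Lemma 5.3.** *Let $g_d\in\mathcal G$, let $m_d$ be bounded, and let $P_d\ge f_d:=1-g_d\mathbf 1_X$ be polynomials of degree at most $d$. Put $e_d=\mathbb E(P_d-f_d)(m_d+Z_1)$.*

*(a) If $g_d\ge c>0$ on $X$, then $\liminf(d\log d)^{1/3}e_d>0$. If also $0\in K$, then $\liminf(\log d)^2e_d>0$.*

*(b) If $X$ is smooth and $0\in\operatorname{int}K$, then*

$$
e_d\ge\varepsilon_d\int_{\partial X}g_d\,p(\cdot-m_d)\,h_M(\mathbf n)\,dS-o(\varepsilon_d).
$$

*Proof.* Suppose that one of the claims fails along a subsequence. By Lemma 2.2, we may assume that $g_d\to g$ uniformly and $m_d\to m$. Put $D_d=(P_d-f_d)\,p(\cdot-m_d)\ge0$.

In each case we will choose $v\ne0$ and intervals $I_k$ such that

$$
p(y+tv)\ge ce^{-Q(t)}\quad\text{for all }t\in\mathbb R,\text{ uniformly for bounded }y.\tag{5.3}
$$

The quantity $1/\omega_d$ will have the order of the claimed lower bound, so $\omega_de_d$ is bounded along our subsequence.

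Call a point a *crossing* of a line if, near that point, the line lies in $X$ on one side and outside $X$ on the other. Since $X$ is semialgebraic, each line has finitely many crossings. Since $X$ is also compact, every line meeting $\operatorname{int}X$ has at least one.

Let $O$ be open and let $\eta>0$. On each line $y+\mathbb Rv$,

$$
\liminf\ \omega_d\int\big[(\mathbf 1_O+\eta)D_d\big](y+tv)\,dt\ \ge\ \pi\sum_{\text{crossings }y'\in O}g(y')\,p(y'-m).
$$

To see this, assume that the left side is finite and take a subsequence realizing it. The term with $\eta$, together with (5.3), supplies the boundedness hypothesis of Lemma 5.1 at each crossing. Apply that lemma on small disjoint neighborhoods of the crossings, and use the continuity of $p$.

Integrate over $y\in v^\perp$, apply Fatou's lemma, and let $\eta\to0$. Since $\omega_de_d$ is bounded,

$$
\liminf\ \omega_d\int_OD_d\ \ge\ \pi|v|\int_{v^\perp}\sum_{\text{crossings }y'\in O}g(y')\,p(y'-m)\,dy.\tag{5.4}
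$$

(a) Take $O=\mathbb R^n$, so that the right side of (5.4) is positive. For the first claim, take $v=\rho_1\in K$. Then (5.3) follows from Lemmas 2.3(ii) and 5.2(ii).

If $0\in K$, write $0$ as a convex combination of points of $\Gamma$, all of which are nonzero. Let $v$ be one of these points with positive weight. Then $v\in K$ and $-cv\in K$ for some $c>0$. Now (5.3) follows from Lemmas 2.3(ii) and 5.2(i) with large $c_\pm$. In both cases, (5.4) contradicts the assumed failure.

(b) Let $v\in\operatorname{int}M$ be nonzero. Choose $c_\pm>|\pm v|_K$ with $c_++c_-=1$. The third bound of Lemma 2.3(ii), applied to multiples of $\pm v$, gives

$$
-\log p(y\pm tv)\le(|\pm v|_K+o(1))\,t\log t .
$$

Lemma 5.2(i) therefore yields (5.3) with $\omega_d\sim\pi/\varepsilon_d$. By the area formula, (5.4) becomes

$$
\liminf\ \varepsilon_d^{-1}\int_OD_d\ \ge\ \int_{\partial X\cap O}g\,p(\cdot-m)\,|\mathbf n\cdot v|\,dS .
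$$

Given $\eta>0$, choose finitely many disjoint open sets $O_l$ that cover $\partial X$ up to a null set, and nonzero vectors $v_l\in\operatorname{int}M$ with $|\mathbf n\cdot v_l|\ge h_M(\mathbf n)-\eta$ on $\partial X\cap O_l$. Summing over $l$ and letting $\eta\to0$ gives the required contradiction. ∎

Since the sequences in Lemma 5.3 are arbitrary, the error term in (b) is uniform over $\mathcal G$, over bounded shifts, and over all polynomial majorants.

## 6. Proofs of the Main Results

All shifts $F_i(x,\nu)$ with $x\in X$ and $\nu\in U$ lie in a bounded set. Note also that $\mathcal D$ integrates $V(\cdot,z)$ against $Z_1$ if $z\ge1$, and against $Z_2$ if $z=0$.

*Proof of Theorem 3.3.* Each $V_k(\cdot,z)$ has the form $1-g\mathbf 1_X$ with $g\in\mathcal G$. Lemma 4.3(a) and (c) provide polynomials $P_k(\cdot,z)\ge V_k(\cdot,z)$ of degree at most $d$ such that

$$
\mathcal DP_k\le W_{k-1}+e_d\quad\text{on }X,
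$$

where $e_d$ is a constant multiple of the claimed rate. Then $\mathcal B_k=P_k+(T-k)e_d$ is a certificate of level $\delta^*+Te_d$.

Conversely, for each $d$ take a certificate of level $\alpha\le\delta_d+1/d$. Let $x_0\in X_0$ attain the maximum in (2.1). Only a flow step is admissible at $z=0$. Hence, for some $\nu_d\in U$ and $m_d=F_1(x_0,\nu_d)$,

$$
\alpha\ge\mathbb E\,\mathcal B_1(m_d+Z_1,1)\ge\delta^*+\mathbb E(\mathcal B_1-V_1)(m_d+Z_1,1).
$$

The transition densities are positive and $X$ has nonempty interior, so backward induction gives $W_k<1$. The continuous function $1-W_1(\cdot,1)$ is thus bounded away from zero on $X$. Since $\mathcal B_1\ge V_1$, Lemma 5.3(a) gives the lower bound. The statements about the least degree follow by inverting the two rates. ∎

*Proof of Theorem 3.4.* Write $\varepsilon=\varepsilon_d$. At $y\in\partial X$, the layer $X\setminus X^\varepsilon$ has normal thickness $\varepsilon h_M(\mathbf n(y))+O(\varepsilon^2)$. Hence, uniformly in $g\in\mathcal G$ and bounded $m$,

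$$
\int_{X\setminus X^\varepsilon}g\,p(\cdot-m)=\varepsilon\int_{\partial X}g\,p(\cdot-m)\,h_M(\mathbf n)\,dS+o(\varepsilon).\tag{6.1}
$$

Put $\tilde V_k=1-(1-W_k^\varepsilon)\mathbf 1_X$. There is a positive sequence $e_d=o(\varepsilon_d)$ with the following two properties, for every $k$.

1. Some polynomials $P_k(\cdot,z)\ge\tilde V_k(\cdot,z)$ of degree at most $d$ satisfy $\mathcal DP_k\le W^\varepsilon_{k-1}+e_d$ on $X$.
2. All polynomials $P(\cdot,z)\ge\tilde V_k(\cdot,z)$ of degree at most $d$ satisfy $\mathcal DP\ge W^\varepsilon_{k-1}-e_d$ on $X$.

Indeed, for $z\ge1$ the required comparisons of expectations follow from (6.1) and Lemmas 4.3(b) and 5.3(b). For $z=0$ we have $\tilde V_k=V_k^\varepsilon$. The first comparison then follows from Lemma 4.3(c), and the second is immediate. All comparisons are uniform in $(x,\nu)$, so they survive the minimum and the maximum in $\mathcal D$.

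By the first property, $\mathcal B_k=P_k+(T-k)e_d$ is a certificate of level $\delta^*(\varepsilon)+Te_d$.

Conversely, let $(\mathcal B_k)$ be any certificate of degree $d$ and level $\alpha$. We claim that $\mathcal B_k+(T-k)e_d\ge\tilde V_k$. This is true for $k=T$. If it is true for $k+1$, the second property gives

$$
\mathcal B_k\ge\mathcal D\mathcal B_{k+1}\ge W_k^\varepsilon-(T-k)e_d\quad\text{on }X,
$$

while $\mathcal B_k\ge1$ outside $X$. This proves the claim. One more use of the second property, at $k=1$, gives $\alpha\ge\delta^*(\varepsilon)-Te_d$. ∎

## 7. Case Study

We first take the noise of the case study in [1], with a linear drift in place of its cubic one:

$$
dx=(-ax+\nu)\,dt+0.6\,d\mathbb W_t+0.5\,d\mathbb P_t,\qquad a\ge0,\qquad X=[0,7].
$$

The remaining data are arbitrary subject to Assumption 1. In particular, the cubic jump map of [1] is allowed. Here $K=[0.5e^{-a\tau},0.5]$, so the least degree for accuracy $\epsilon$ is $\Theta(\epsilon^{-3}/\log(1/\epsilon))$.

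Now add a second Poisson term $-0.5\,d\mathbb P'_t$, with any positive rate. Then $K=[-\tfrac12,\tfrac12]$ and $M=[-\tfrac14,\tfrac14]$, and the least degree becomes $\exp(\Theta(\epsilon^{-1/2}))$. By Theorem 3.4, the best certificate of degree $d$ loses, to first order, a margin of

$$
\frac{\pi^2}{2(\log d)^2}
$$

at each end of $[0,7]$ after every flow step.

The same change can be caused by the sampling period alone. Consider an oscillator with a single Poisson channel:

$$
A=\begin{pmatrix}0&-\Omega\\ \Omega&0\end{pmatrix},\qquad \Omega>0,\qquad \sigma=I,\qquad |\rho|=1.
$$

The set $\Gamma$ is an arc of the unit circle of angle $\Omega\tau$, so $0\in K$ exactly when $\Omega\tau\ge\pi$. The least degree for accuracy $\epsilon$ is therefore

$$
\Theta\big(\epsilon^{-3}/\log(1/\epsilon)\big)\ \text{ if }\tau<\pi/\Omega,\qquad \exp\big(\Theta(\epsilon^{-1/2})\big)\ \text{ if }\tau\ge\pi/\Omega .
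$$

The transition occurs exactly at the Nyquist period. If $\tau\ge2\pi/\Omega$, then $M$ is the disc of radius $1/2$, and a smooth safe set is eroded by $\pi^2/(\log d)^2$.

## 8. Conclusion

For sampled SHSs with linear flows and additive Brownian and Poisson noise, we determined under Assumption 1 the rate at which time-varying polynomial certificates approach the true finite-horizon risk. The rate depends only on whether the reset hull contains the origin. When the origin is interior to the hull and the safe set is smooth, the leading error is an explicit erosion of the safe set.

These results are asymptotic, and the degree at which they take effect may be large when the Poisson rates are small. The upper bounds establish the existence of certificates, but do not bound the degree of a sum-of-squares proof of their inequalities. The lower bounds concern globally nonnegative polynomials subject to a one-step expectation inequality. They do not cover piecewise certificates, or generator conditions imposed only inside the safe set. Nonlinear flows, state-dependent resets, and the exact constant when $0\notin\operatorname{int}K$ remain open.

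## References

[1] A. Lavaei, S. Soudjani, and E. Frazzoli, "Safety barrier certificates for stochastic hybrid systems," arXiv:2208.03478, 2022.

[2] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[3] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automat. Control*, vol. 52, pp. 1415–1428, 2007.

[4] B. Xue, "Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification," arXiv:2609.23973, 2026.

[5] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification," arXiv:2611.04888, 2026.

[6] P. Amorese and M. Lahijanian, "On polynomial stochastic barrier functions: Bernstein versus sum-of-squares," arXiv:2506.09164, 2025.

[7] R. Mazouz, L. Laurenti, and M. Lahijanian, "Stochastic barrier certificates in the presence of dynamic obstacles," arXiv:2604.20208, 2026.

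[8] A. R. Klivans, K. Stavropoulos, and A. Vasilyan, "Sandwiching polynomials for geometric concepts with low intrinsic dimension," arXiv:2602.24178, 2026.

[9] P. Bizeul and B. Klartag, "Polynomial approximation in $L^2$ of the double exponential via complex analysis," arXiv:2502.07448, 2025.

[10] F. Koehler and B. Wu, "Constructive approximation under Carleman's condition, with applications to smoothed analysis," arXiv:2512.04371, 2025.

[11] E. Levin and D. S. Lubinsky, "Orthogonal polynomials for weights close to indeterminacy," *J. Approx. Theory*, vol. 147, pp. 129–168, 2007.

[12] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

[13] L. Colzani, G. Gigante, and G. Travaglini, "Trigonometric approximation and a general form of the Erdős Turán inequality," *Trans. Amer. Math. Soc.*, vol. 363, pp. 1101–1123, 2011.

[14] V. S. Buyarov and E. A. Rakhmanov, "Families of equilibrium measures in an external field on the real axis," *Sb. Math.*, vol. 190, pp. 791–802, 1999.

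[15] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, pp. 177–184, 1993.
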